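# Untied BUDS: The Number of Shuffled Batches Needed to Answer a Joint Query

Claude

*Autonomous unpublished manuscript*

## Abstract

BUDS ties together the attributes needed for one query, divides all attributes among $S$ shufflers, and shuffles each group independently inside batches of $b$ rows. This work asks how many batches an analyst needs to answer a query whose attributes were *not* tied. For independent rows and a conjunction spanning all $S$ groups, the answer at constant accuracy is $\exp(\Theta(\min\{b,\sqrt S\ln b\}))$. The exponent is also determined up to absolute constants for every accuracy $\alpha$. As $S$ grows, the number of batches stops growing, at a ceiling between $\frac13(2\alpha)^{-b}$ and $13(2\alpha)^{-b}$. In particular, for fixed batch size, accuracy and alphabet, $O(\ln S)$ batches expose every frequent record.

## 1. Introduction

A crowd-sourced table is sensitive mainly because of the combinations of values that occur in its rows. One cheap defence is to permute its columns independently, so that values survive while combinations are broken.

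BUDS, proposed by Sengupta, Paul and Mishra [1], does this batch by batch. It preserves the analyst's query by tying the relevant attributes together. With $t$ batches of size $b$ (their $n_1$) and $S$ shufflers, its authors derive the parameter $\epsilon=\ln[t/(b-1)^S]$ from the odds that a row is left in place. This is not differential privacy in the standard sense, since column counts are released exactly. It does suggest that every extra shuffler multiplies the protection by about $b$.

The suggestion can be tested by asking what a second analyst, with a different query, learns from the same release. Let $T(S,b,\alpha)$ be the number of batches needed to estimate, within $\pm\alpha$, the fraction of the population satisfying a conjunction of $S$ conditions, one per shuffled group. Put

$$L=\ln(1/\alpha),\qquad D=\min\{S,\sqrt{SL}\},\qquad \Phi=\min\{bL,\;L+D\ln b\}.\tag{1}$$

The contributions are:

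- **A tight law.** For all $b\ge2$, all $\alpha\le1/3$ and all $S$ above an absolute constant, $\ln(2T)=\Theta(\Phi)$ with absolute implied constants (Theorem 6).
- **A sharp ceiling.** The supremum of $T$ over $S$ is $(2\alpha)^{-b}$ up to an absolute constant factor. Shufflers beyond the first $L(b/\ln b)^2$ change the exponent by at most a constant factor.
- **Other queries.** When $b\ge S^2$, the exponent for an arbitrary Boolean query is governed by its approximate degree (Theorem 7).

Section 2 reviews earlier work and Section 3 fixes the model. Lower bounds are proved in Section 4 and estimators are given in Section 5. Section 6 combines them.

## 2. Related Work

With two shufflers, a batch is a *broken sample* in the sense of DeGroot, Feder and Goel [2]. Bai and Hsing [3] and Jiao, Wu and Xu [4] determined when one such sample reveals dependence. Bi, Schmitzer and Stier [5] estimate a joint law from many broken batches, at a rate uniform in the batch size. These results concern two groups only. Work on matching many views [6, 7] aims to recover the permutations, which the estimators here never attempt.

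In genetics, the same observations arise when haplotype frequencies are estimated from pooled DNA. Yang et al. [8] studied maximum likelihood and found pooling efficient for small pools and few loci. Kuk, Li and Xu [9] reduce each count to zero or nonzero. The estimator in Theorem 4 is essentially this classical group-testing estimator; what is shown here is its minimax optimality when there are many columns. I know of no earlier matching bounds in the pool size and the number of columns together.

Population recovery [10] asks for the frequent records behind corrupted samples, and sharp rates are known for erasures and bit flips [11]. There the observed law is linear in the unknown distribution. Here it is a $b$-th convolution power, so those results do not apply.

Several tools are borrowed. They are the approximate degree of AND [12, 13], its dual description by indistinguishable distributions [14], moment matching [15], the blanket decomposition [16], and the Mahler measure [17]. Lemma 2 follows the centred expansion of Han and Niles-Weed [18]. The main new steps are the random-bias blanket of Lemma 3 and the convolution-root estimate of Lemma 5.

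## 3. Architecture

### 3.1 Collecting Data

Rows are drawn independently from an unknown population. Each row has $S$ attribute groups, and any tied attributes lie inside one group. A conjunction imposes one condition on each group. Write $X_j=1$ if group $j$ *fails* its condition. If $P$ is the law of $X\in\{0,1\}^S$, the answer to the query is $\theta(P)=P(X=0)$.

**Example 1:** Age and weight have been tied for one analyst, while postcode, occupation and diagnosis go to three other shufflers. A second analyst asks, "What fraction are teachers in this postcode with this diagnosis?" This conjunction spans three groups.

The estimators below use only the bits $X_j$, and the lower bounds hold already for binary attributes. The results on conjunctions therefore hold for all attribute alphabets.

### 3.2 Shuffling

In the iterative shuffling of [1], each column of each batch is permuted independently; the permutations are taken to be uniform. A released batch is then equivalent to its vector of column sums,

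$$Y=X^1+\dots+X^b\sim P^{*b}.$$

Throughout, $b\ge2$ and $0<\alpha\le1/3$, and $c,C$ are positive absolute constants. Define $T=T(S,b,\alpha)$ as the least $t\ge1$ for which some estimator based on $t$ batches is within $\alpha$ of $\theta(P)$ with probability at least $2/3$, for every $P$. Define $T_f$ in the same way for the mean of any $f:\{0,1\}^S\to\{0,1\}$. Padding with zero columns shows that $T$ is nondecreasing in $S$.

If the answers under $P_0$ and $P_1$ differ by more than $2\alpha$, a successful estimator forces the two $t$-batch laws to have total variation distance at least $1/3$. Hence

$$T\ge\frac1{3\,\mathrm{TV}(P_0^{*b},P_1^{*b})},\qquad T\ge\frac1{9\,\chi^2(P_0^{*b}\|P_1^{*b})},\tag{2}$$

and likewise for $T_f$. The second bound holds because squared Hellinger distance is subadditive over batches and lies between $\mathrm{TV}^2$ and $\chi^2$.

## 4. Privacy

This section constructs three pairs of populations that are hard to tell apart after shuffling. The first handles high accuracy, the second handles the main range, and the third gives the ceiling. Write $e_r$ for the $r$-th elementary symmetric polynomial.

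**Theorem 1 (Parity Hiding).** *If $S\ge3$, $L\ge25$ and $d=\min\{S,\lfloor L\rfloor\}$, then*

$$\ln T\ge\min\{bL/2,\;L/2+(d-2)\ln b\}-4.$$

*Proof.* Let $U$ be uniform on $\{0,1\}^d$, let $\psi(x)=(-1)^{x_1+\dots+x_d}$, and put $P=(1+\beta\psi)U$ with $\beta=2^{d+2}\alpha\le e^{-L/4}$. Then $\theta(P)-\theta(U)=4\alpha$.

The density of an unshuffled batch relative to the uniform law is

$$\sum_{I\subseteq[b]}\beta^{|I|}\prod_{j=1}^d\prod_{i\in I}(-1)^{X^i_j}.$$

Averaging over the column permutations gives

$$\sum_{r=0}^b\binom br\beta^r\prod_{j=1}^d\kappa_{r,j},\qquad \kappa_{r,j}=\binom br^{-1}e_r\big((-1)^{X^1_j},\dots,(-1)^{X^b_j}\big).\tag{3}$$

Under the uniform law, the columns are independent and $\mathbb E\,\kappa_{r,j}\kappa_{r',j}=\mathbf 1_{r=r'}\binom br^{-1}$. Therefore

$$\chi^2(P^{*b}\|U^{*b})=\sum_{r=1}^b\beta^{2r}\binom br^{2-d}\le\beta^{2b}+2\beta^2b^{2-d}.$$

Now apply (2). ∎

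The second pair uses many more columns. Its two populations share a component $B$, called the blanket.

**Lemma 1 (Blanket).** *Let $P_i=\beta Q_i+(1-\beta)B$ for $i=0,1$. For $m\le b-1$,*

$$\mathrm{TV}(P_0^{*b},P_1^{*b})\le b\Big[\Pr\{\mathrm{Bin}(b-1,1-\beta)<m\}+\mathrm{TV}(Q_0*B^{*m},\,Q_1*B^{*m})\Big].$$

*Proof.* Change the rows from $P_0$ to $P_1$ one at a time. At each step, condition on which of the other $b-1$ rows come from $B$. If at least $m$ do, keep $m$ of them. The remaining rows add an independent vector with the same law on both sides, which cannot increase the distance. ∎

For complex $s$, let $\mathrm{Ber}(s)=(1-s)\delta_0+s\delta_1$. The next lemma shows that a sum of such complex coins has small norm, provided their average bias is real.

**Lemma 2 (Complex Coins).** *Let $s_1,\dots,s_n\in\mathbb C$ have average $u\in[3/8,5/8]$, and suppose $V=\sum_l|s_l-u|^2\le n/24$. Then*

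$$\|\mathrm{Ber}(s_1)*\dots*\mathrm{Ber}(s_n)\|_1\le\exp(144V^2/n^2).$$

*Proof.* Assume $V>0$. Put $a_l=s_l-u$, $v=u(1-u)\ge15/64$ and $\eta_l=(x_l-u)/\sqrt v$. Relative to $\mathrm{Ber}(u)^{\otimes n}$, the product of the coins has density $\prod_l(1+a_l\eta_l/\sqrt v)$. The density of their sum is its symmetrisation,

$$\sum_r v^{-r/2}\binom nr^{-1}e_r(a)e_r(\eta).$$

The $e_r(\eta)$ are orthogonal, with squared norms $\binom nr$. By Cauchy–Schwarz, the square of the required norm is at most $\sum_r|e_r(a)|^2v^{-r}\binom nr^{-1}$.

Since $e_1(a)=0$ and $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$, we have $|\prod_l(1+a_l\zeta)|\le e^{V|\zeta|^2/2}$. Cauchy's estimate on the circle $|\zeta|^2=r/V$ gives $|e_r(a)|^2\le(eV/r)^r$. Using $\binom nr\ge(n/r)^r$ and $e/v\le12$, the sum is at most

$$1+\sum_{r\ge2}(12V/n)^r\le1+288V^2/n^2.\qquad∎$$

For a probability measure $\pi$ on $[0,1]$, let $Q_\pi=\int\mathrm{Ber}(s)^{\otimes S}\,d\pi(s)$. A row from $Q_\pi$ draws one bias and uses it in all columns.

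When $S\gg b$, a blanket of fair coins cannot conceal that bias, because the grand total of the batch reveals it. The blanket rows will therefore have random biases of their own.

**Lemma 3 (Random-Bias Blanket).** *There is an absolute $b_0$ with the following property. Let $b\ge b_0$, let $k\ge1$ be an integer, and suppose $S\le\min\{400k^2,kb\}$. Put $\Lambda=k\ln b$ and $m=\lfloor b/20\rfloor$. Let $B=Q_\gamma$, where $\gamma$ is the law of a $N(1/2,1/\Lambda)$ variable clipped to $[0,1]$. If $\pi_0$ and $\pi_1$ have the same first $k$ moments, then*

$$\mathrm{TV}(Q_{\pi_0}*B^{*m},\,Q_{\pi_1}*B^{*m})\le b\,e^{-\Lambda/32}.$$

*Proof.* Let $H(z)=\mathrm{Ber}(\frac12+z)^{\otimes S}*B^{*m}$ for real $|z|\le\frac12$. Polynomials of degree $k$ have equal integrals under $\pi_0$ and $\pi_1$. It thus suffices to approximate $H$ uniformly, within $be^{-\Lambda/32}$ in $\ell_1$, by a measure-valued polynomial of degree $k$ in $z$.

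*Step 1: change of variables.* Write the unclipped blanket biases as $\frac12+g_l$, for $1\le l\le m$, and put

$$w=z+\sum_lg_l,\qquad \xi_l=g_l-\frac1m\sum_ig_i.$$

Then $w\sim N(z,m/\Lambda)$ is independent of $\xi$. The $m+1$ biases are

$$s_0=\tfrac12+z,\qquad s_l=\tfrac12+\frac{w-z}m+\xi_l.\tag{4}$$

Consider the following set of pairs $(w,\xi)$, which does not depend on $z$:

$$\mathcal E=\Big\{|w|\le m/8,\quad\max_l|\xi_l|\le1/4,\quad\sum_l\xi_l^2\le1+2m/\Lambda\Big\}.$$

On $\mathcal E$ no clipping occurs. The variable $\Lambda\sum_l\xi_l^2$ is chi-squared with $m-1$ degrees of freedom, so $\mathbb E\exp(\frac\Lambda4\sum_l\xi_l^2)\le e^{m/2}$. Together with Gaussian tail bounds, this gives

$$\Pr(\mathcal E^c)\le2e^{-m\Lambda/512}+2me^{-\Lambda/32}+e^{-\Lambda/4}\le(2m+3)e^{-\Lambda/32}.$$

Let $\varphi$ be the $N(0,m/\Lambda)$ density, and define

$$\widetilde H(z)=\mathbb E_\xi\int\mathbf 1_{\mathcal E}(w,\xi)\,\varphi(w-z)\,\big(\mathrm{Ber}(s_0)*\dots*\mathrm{Ber}(s_m)\big)^{\otimes S}\,dw.$$

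For real $|z|\le\frac12$, we have $\|H(z)-\widetilde H(z)\|_1=\Pr(\mathcal E^c)$. Since $\mathcal E$ is compact, this formula and (4) define $\widetilde H$ as an entire function of $z$.

*Step 2: growth in the complex plane.* Let $|z|\le R=b^{1/8}$. The average of the biases (4) is $u=\frac12+\frac w{m+1}$. It is real even when $z$ is complex, and on $\mathcal E$ it lies in $[3/8,5/8]$.

The deviations from $u$ are $a_0=z-\frac w{m+1}$ and $a_l=\xi_l-a_0/m$. Since $\sum_l\xi_l=0$,

$$V=|a_0|^2(1+1/m)+\sum_l\xi_l^2\le4R^2+2m/\Lambda.$$

This is at most $(m+1)/24$ for large $b_0$, so Lemma 2 applies to each column. Also $\int|\varphi(w-z)|\,dw\le\exp(R^2\Lambda/(2m))$. Consequently

$$\ln\|\widetilde H(z)\|_1\le\frac{R^2\Lambda}{2m}+144S\Big(\frac{4R^2}m+\frac2\Lambda\Big)^2\le Ck\Big(\frac{\ln b}{b^{3/4}}+\frac1{b^{1/2}}+\frac1{\ln^2b}\Big)\le k.$$

The middle inequality uses both bounds on $S$, and the last holds for large $b_0$.

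*Step 3: truncation.* By Cauchy's estimate, the $j$-th Taylor coefficient of $\widetilde H$ has norm at most $e^kR^{-j}$. On $|z|\le\frac12$, the terms beyond degree $k$ have total norm at most $(e/(2R))^k\le e^{-\Lambda/16}$. The whole approximation error is therefore at most $(2m+4)e^{-\Lambda/32}\le be^{-\Lambda/32}$. ∎

It remains to choose $\pi_0$ and $\pi_1$. Set

$$(\ell,\beta)=\begin{cases}(L,\,e^{-L/2})&\text{if }L\ge25,\\(1,\,0.9)&\text{if }L<25.\end{cases}$$

In both cases $\ell\le L\le25\ell$.

**Lemma 4 (Matched Moments).** *Suppose $S\ge\ell$ and $k=\lfloor\sqrt{S\ell}/10\rfloor\ge1$. There are $\pi_0,\pi_1$ with the same first $k$ moments such that $\beta\,|\theta(Q_{\pi_0})-\theta(Q_{\pi_1})|>2\alpha$.*

*Proof.* We have $\theta(Q_\pi)=\int(1-s)^S\,d\pi$. Let $\Delta$ be the error of the best uniform approximation $p$ of $(1-s)^S$ on $[0,1]$ by a polynomial of degree at most $k$. By Hahn–Banach duality, some moment-matched pair has a difference of $2\Delta$. So it suffices to show $\beta\Delta>\alpha$.

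Suppose $L<25$, so that $S\ge100$. If $\Delta\le0.4$, then $|p|\le1.4$ on $[0,1]$ and $p(0)-p(3/S)\ge0.15$. Markov's polynomial inequality $\|p'\|_\infty\le2k^2\|p\|_\infty$ gives $0.05S\le2.8k^2\le0.028S$, a contradiction. Hence $\beta\Delta>0.36>\alpha$.

Suppose $L\ge25$. The substitution $1-s=\cos^2(\omega/2)$ turns $p$ into a trigonometric polynomial of degree at most $k$. It turns $(1-s)^S$ into $h(\omega)=\mathbb Ee^{iJ\omega}$, where $J\sim\mathrm{Bin}(2S,\frac12)-S$.

The de la Vallée Poussin operator $\Pi$ multiplies frequency $j$ by $\min\{1,(2-|j|/k)_+\}$. It fixes $p$ and has norm at most $3$ in the supremum norm. Thus

$$4\Delta\ge h(0)-\Pi h(0)\ge\Pr(|J|\ge2k)\ge\tfrac2{15}e^{-32k^2/S}\ge\tfrac2{15}e^{-0.32L}.$$

Here we used $\Pr\{\mathrm{Bin}(n,\frac12)\ge n/2+r\}\ge\frac1{15}e^{-16r^2/n}$, valid for even $n$ and integers $0\le r\le n/8$ [19, Section 7.3]. It applies because $2k\le S/5$. Finally, $\beta\Delta\ge e^{-0.82L}/30>e^{-L}$. ∎

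**Theorem 2 (Moment Hiding).** *Let $S_0=1280^2$ and let $b_0$ be a sufficiently large absolute constant. If $b\ge b_0$ and $S\ge\max\{S_0,L\}$, then*

$$\ln T\ge c\min\{bL,\;\sqrt{SL}\,\ln b\}.$$

*Proof.* Use only $S'=\min\{S,\lfloor\ell(b/\ln b)^2\rfloor\}$ columns. For large $b_0$ we still have $S'\ge\max\{S_0,\ell\}$. Put $k=\lfloor\sqrt{S'\ell}/10\rfloor$. Then $k\ge128$ and $k\ge\sqrt{S'\ell}/20$, and

$$S'\le400k^2,\qquad S'/k\le20b/\ln b\le b,\qquad\Lambda=k\ln b\le b\ell/10.$$

Take $B$ and $m$ from Lemma 3 and $\pi_0,\pi_1$ from Lemma 4. The populations $P_i=\beta Q_{\pi_i}+(1-\beta)B$ have answers more than $2\alpha$ apart. Moreover,

$$\Pr\{\mathrm{Bin}(b-1,1-\beta)<m\}\le e^{-b\ell/100}\le e^{-\Lambda/10}.$$

Indeed, for $\beta=0.9$ the Chernoff bound gives $e^{-(b-1)/80}$. For $L\ge25$, the event requires at least $b/2$ non-blanket rows, so its probability is at most $2^be^{-bL/4}$.

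Lemmas 1 and 3 now give $\mathrm{TV}(P_0^{*b},P_1^{*b})\le2b^{2-k/32}\le2b^{-k/64}$. By (2), $\ln T\ge(k/128)\ln b$. The choice of $S'$ and the bound $L\le25\ell$ finish the proof. ∎

With unlimited columns, the base of the exponential can be identified too.

**Theorem 3 (Sparse Hiding).** $\ \sup_ST(S,b,\alpha)\ge\frac13(2\alpha)^{-b}$.

*Proof.* Fix $\beta\in(2\alpha,1)$ and an integer $M\le S$. Under $P_i$, for $i=0,1$, a row has weight $i$ with probability $\beta$, and otherwise has a weight uniform on $\{1,\dots,M\}$. Its support is a uniform set of that size. Then $\theta(P_0)=\beta$ and $\theta(P_1)=0$.

Given the weights, the $b$ supports are disjoint except with probability at most $b^2M^2/S$. Conditioned on disjointness, $Y$ is the indicator of a uniform set whose size is the total weight.

The two laws of the total weight are within $\beta^b+b/M$ in total variation. Indeed, except with probability $\beta^b$, some weight is uniform, and shifting it by at most $b$ costs at most $b/M$. Thus

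$$\mathrm{TV}(P_0^{*b},P_1^{*b})\le\beta^b+b/M+2b^2M^2/S.$$

Apply (2), and let $S\to\infty$, then $M\to\infty$, then $\beta\downarrow2\alpha$. ∎

## 5. Utility

This section gives two estimators that match the lower bounds. The first uses only the event that a whole batch satisfies the query.

**Theorem 4 (Zero-Batch Estimator).** *For every $S$, $\ T\le13(2\alpha)^{-b}$.*

*Proof.* Take $t=\lceil12(2\alpha)^{-b}\rceil$. Let $\hat a$ be the fraction of batches with $Y=0$, so that $\mathbb E\hat a=\theta^b$. Output $\max\{\alpha,\hat a^{1/b}\}$. This is within $\alpha$ of $\theta$ whenever $\hat a^{1/b}$ is. The case $\theta=0$ is immediate.

For $\theta>0$, the inequality $|\hat a-\theta^b|\ge|\hat a^{1/b}-\theta|\,\theta^{b-1}$ and Chebyshev's inequality bound the failure probability by $1/(t\alpha^2\theta^{b-2})$. This is at most $1/3$ if $b=2$ or $\theta\ge2\alpha$.

If $b\ge3$ and $\theta<2\alpha$, failure requires $\hat a>(\theta+\alpha)^b$. By Markov's inequality, this has probability at most $(2/3)^b<1/3$. ∎

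The second estimator recovers low-order moments. It must take a $b$-th root of a generating function that may have many zeros. The Mahler measure makes this stable without locating them.

**Lemma 5 (Convolution Roots).** *For $A\subseteq[S]$ with $|A|=d\ge1$, the moment $\mu_A=\mathbb E\prod_{j\in A}X_j$ can be estimated from $t$ batches with root mean squared error at most $2e^db^{d-1}/\sqrt t$.*

*Proof.* Let $F(u)=\mathbb E\prod_{j\in A}(1+u_jX_j/b)$. This polynomial is multilinear, has $F(0)=1$, and has top coefficient $\mu_Ab^{-d}$. By independence of the rows,

$$F(u)^b=\mathbb E\prod_{j\in A}(1+u_j/b)^{Y_j}.$$

Let $G$ be the empirical average of the product on the right. Use the $L^2$ norm for the uniform probability measure on the torus $|u_j|=1$. The product has modulus at most $e^d$ there, so $\mathbb E\|G-F^b\|_2^2\le e^{2d}/t$.

Among the polynomials $\hat F$ arising from distributions on $\{0,1\}^A$, choose one minimising $\|G-\hat F^b\|_2$, and let $\hat\mu_A$ be its moment. Then $\|\hat F^b-F^b\|_2\le2\|G-F^b\|_2$.

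The Mahler measure $\mathcal M(K)=\exp\int\ln|K|$, integrated over the torus, is multiplicative. Subharmonicity in each variable and Jensen's inequality give

$$|K(0)|\le\mathcal M(K)\le\|K\|_2.$$

If $K$ is multilinear, its reversal $K((1/u_j)_j)\prod_ju_j$ has the same Mahler measure. So $\mathcal M(K)$ also bounds the modulus of the top coefficient of $K$.

Now $\hat F^b-F^b=(\hat F-F)N$, where $N=\sum_{i=0}^{b-1}\hat F^iF^{b-1-i}$ has $N(0)=b$. Therefore

$$b^{1-d}|\hat\mu_A-\mu_A|\le\mathcal M(\hat F-F)\,\mathcal M(N)\le2\|G-F^b\|_2.\qquad∎$$

**Theorem 5 (Polynomial Estimator).** *If a polynomial of degree at most $d$, where $1\le d\le S$, approximates $f$ within $\alpha/2$ on $\{0,1\}^S$, then*

$$T_f\le200\,\alpha^{-2}(15bS/d)^{2d}.$$

*Proof.* Write the polynomial as $\sum_{|A|\le d}c_A\prod_{j\in A}x_j$. Its values have modulus at most $2$, so inclusion–exclusion gives $|c_A|\le2^{d+1}$. There are at most $(eS/d)^d$ terms.

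Put $\hat\mu_\emptyset=1$. By Lemma 5 and Minkowski's inequality, $\sum_Ac_A\hat\mu_A$ estimates the mean of the polynomial with root mean squared error at most $4(2e^2bS/d)^d/\sqrt t$. Once $t\ge192\alpha^{-2}(2e^2bS/d)^{2d}$, Chebyshev's inequality makes the error at most $\alpha/2$ with probability at least $2/3$. ∎

Table 1 collects the main symbols.

**Table 1: Symbols**

| Symbol | Meaning |
|---|---|
| $S,\ b,\ t$ | Number of shufflers, batch size, number of batches |
| $\alpha,\ L$ | Accuracy and $\ln(1/\alpha)$ |
| $\theta$ | Population fraction satisfying the conjunction |
| $T,\ T_f$ | Batches needed for a conjunction, or for the query $f$ |
| $D,\ \Phi$ | The quantities in (1) |

## 6. Result and Discussion

The bounds of Sections 4 and 5 meet.

**Theorem 6 (Cost of an Untied Conjunction).** *For all $S\ge S_0$, $b\ge2$ and $0<\alpha\le1/3$,*

$$c\,\Phi\le\ln\big(2T(S,b,\alpha)\big)\le C\,\Phi.$$

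*Moreover,*

$$\tfrac13(2\alpha)^{-b}\le\sup_ST(S,b,\alpha)\le13(2\alpha)^{-b}.$$

*Proof.* The second statement is Theorems 3 and 4.

For the upper bound, Theorem 4 gives $\ln(2T)\le CbL$. If $S/D>b^2$, then $D=\sqrt{SL}>b^2L$, so $\Phi=bL$ and we are done.

Otherwise $S/D\le b^2$. Buhrman, Cleve, de Wolf and Zalka [13] showed that AND on $S$ bits has a uniform $\eta$-approximation of degree $O(\sqrt{S\ln(1/\eta)})$ for $\eta\le1/3$. It also has an exact representation of degree $S$. So Theorem 5 applies with some $d$ satisfying $D\le d\le\min\{S,CD\}$, and gives $\ln(2T)\le C(L+D\ln b)$.

For the lower bound it suffices to prove $\ln T\ge c\Phi-C$, because $\ln(2T)\ge\ln2$. There are three cases.

- If $b\ge b_0$ and $S\ge L$, then $L\le D=\sqrt{SL}$, and Theorem 2 suffices.
- If $S<L$, then $L\ge25$ and $D=S$, and Theorem 1 with $d=S$ suffices.
- If $b<b_0$, then $\Phi\le b_0L$. Theorem 1 gives $\ln T\ge L/2-4$ when $L\ge25$, and otherwise $\Phi$ is bounded. ∎

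Table 2 shows the effect of adding shufflers.

**Table 2: The three regimes, for $S\ge S_0$**

| Number of shufflers | Order of $\ln(2T)$ |
|---|---|
| $S\le L$ | $L+S\ln b$ |
| $L\le S\le L(b/\ln b)^2$ | $\sqrt{SL}\,\ln b$ |
| $S\ge L(b/\ln b)^2$ | $bL$ |

**Example 2:** Take $b=4$, $S=100$ and $t=130{,}000$. The expected number of rows whose hundred pieces remain together is $tb^{2-S}<10^{-50}$. Nevertheless, Theorem 4 answers any given conjunction within $\pm0.05$ with probability at least $2/3$.

The analyst does not even need to know which record to ask about.

**Corollary (Frequent Records).** *Suppose each group takes at most $q$ values. From $O(T\ln(qS/\alpha))$ batches one can produce, with probability at least $2/3$, a list containing every complete record of frequency at least $3\alpha$ and none of frequency below $\alpha$.*

*Proof.* Use the prefix search of [10]. Extend each retained prefix by one group, and retain an extension if its estimated frequency is at least $2\alpha$. While all estimates are accurate within $\alpha$, every query extends a prefix of true frequency at least $\alpha$. These queries form a fixed family of at most $qS/\alpha$ conjunctions. Medians of $O(\ln(qS/\alpha))$ independent runs make all of them accurate simultaneously, and the same batches serve every query. ∎

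The square root in Theorem 6 is the approximate degree of AND. For large batches, the same quantity governs every query.

**Theorem 7 (Arbitrary Queries).** *Let $d$ be the least degree of a polynomial approximating $f:\{0,1\}^S\to\{0,1\}$ within $1/3$. If $d$ exceeds an absolute constant, $b\ge S^2$ and $\alpha=1/4$, then $T_f=b^{\Theta(d)}$, with absolute implied constants.*

*Proof.* Composing with a fixed univariate polynomial reduces the error to $1/8$ at degree $O(d)$. Theorem 5 then gives the upper bound.

By duality [14], there are $Q_0,Q_1$ that agree on all characters of degree below $d$, while their means of $f$ differ by more than $2/3$. Put $P_i=\frac34Q_i+\frac14U$, with $U$ uniform, and let $m=\lfloor b/8\rfloor$. The answers under $P_0$ and $P_1$ differ by more than $2\alpha$.

Relative to $U^{*(m+1)}$, the measure $(Q_0-Q_1)*U^{*m}$ has density $\sum_{|A|\ge d}c_A\prod_{j\in A}\sigma_j$. Here $|c_A|\le2$, and $\sigma_j$ is the average of the $m+1$ signs in column $j$. The $\sigma_j$ are independent and centred, with variance $1/(m+1)$. Since $S/(m+1)\le8/\sqrt b$,

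$$\mathrm{TV}(Q_0*U^{*m},Q_1*U^{*m})^2\le\sum_{j\ge d}\binom Sj(m+1)^{-j}\le e^8b^{-d/2}.$$

The binomial probability in Lemma 1 is at most $e^{-(b-1)/32}\le b^{-d/4}$, because $d\le\sqrt b$ and $b$ is large. Hence (2) gives $T_f\ge c\,b^{d/4-1}$. ∎

Parity shows that some condition on $b$ is necessary in Theorem 7. Its approximate degree is $S$. For odd $b$, however, the identity $\mathbb E(-1)^{\sum_jY_j}=(\mathbb E\psi)^b$ gives an estimator whose cost does not depend on $S$.

Parity also shows that not every query has a ceiling. For even $b$ and $S\ge3$, apply (3) with $d=S$ and $\beta=\pm1$. The two densities differ only at odd $r$, so $\mathrm{TV}^2\le b^{3-S}$ and $T_f\ge\frac13b^{(S-3)/2}$.

## 7. Future Scope and Conclusion

The constants $S_0$ and $b_0$ are large and have not been optimised, so the first part of Theorem 6 describes orders of growth only. The estimator of Lemma 5 is not claimed to be computationally efficient, and independence of the rows is used throughout. For thresholds and majority with small batches, the analogue of Theorem 6 remains open.

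For conjunctions, the protection given by attribute shuffling is now determined up to constants in the exponent. At constant accuracy it lasts for $b^{\Theta(\sqrt S)}$ batches until $S$ reaches about $(b/\ln b)^2$, and for $e^{\Theta(b)}$ batches after that. Beyond that point, raising the order of the exponent requires larger batches.
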